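# Optimal Dynamic Regret for Self-Tuning Regulators via Control-to-Regression Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the self-tuning regulator problem when the plant drifts: a controller must make the output of an unknown, time-varying, minimum-phase system follow a reference. Least squares with a forgetting factor is the standard estimator for this task, but its classical tracking theory assumes persistent excitation, which the closed loop need not supply. We give a pathwise reduction from this control problem to online regression and use it to determine the optimal dependence on the drift. If the parameters move by at most $\varepsilon$ per round, forgetting-factor least squares with a simple guard on the input has excess cost $O(\varepsilon^{2/3})$ per round. If the drift has unknown path length $P_T$ and is slow on average, an ensemble has dynamic regret $\widetilde O(1+T^{1/3}P_T^{2/3})$. We prove a matching lower bound. The guarantees hold for open-loop unstable plants and arbitrary bounded disturbances. They need no probing, no stabilizing controller, and no knowledge of the sign of the input gain. For a fixed plant, the same reduction gives $O(\log^2T)$ regret against stabilizing linear controllers under adversarial disturbances.

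## 1. Introduction

Adaptive control is online learning in which the learner's mistakes affect the size of its future data. Its basic model is the self-tuning regulator (Åström & Wittenmark, 1973). At each round $t\in[T]$, the controller sees a reference $r_t$, applies an input $u_t$, and observes

$$
y_t=b_tu_t+\sum_{j=1}^q b_{t,j}u_{t-j}+\sum_{i=1}^p a_{t,i}y_{t-i}+w_t, \tag{1}
$$

where the coefficients are unknown and $w_t$ is a disturbance. It then pays $(y_t-r_t)^2$. A controller that knows the coefficients can make this cost equal to $w_t^2$, which is optimal for white noise. The classical regret is therefore $\sum_t(y_t-r_t)^2-\sum_tw_t^2$.

One family of regulators estimates the coefficients by least squares and treats the estimate as exact. For a *fixed* plant with stochastic noise, such regulators are stable and have logarithmic regret (Lai & Wei, 1987; Guo & Chen, 1991; Guo, 1995; Singh et al., 2024). For a *drifting* plant, one discounts old data with a forgetting factor. However, the inverse Gram matrix then grows exponentially in unexcited directions, and the output can burst (Fortescue et al., 1981; Anderson, 1985). Tracking analyses accordingly assume excitation (Johnstone et al., 1982; Guo & Ljung, 1995).

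A second family uses normalized gradient steps with projection or a dead zone. These regulators stay bounded under slow drift without excitation (Kreisselmeier, 1986; Middleton & Goodwin, 1988). But a dead zone stops learning once the error is comparable to the noise, so the excess cost need not vanish as the drift slows down.

Regret bounds for drifting plants are known for other costs. For example, Luo et al. (2022) obtain $\widetilde O(T^{3/5}P_T^{2/5})$ for linear quadratic regulation (LQR), using probing noise and a supplied sequence of stabilizing controllers. To our knowledge, the following question has remained open: *what is the optimal regret of self-tuning regulation under drift, and can it be attained without excitation or a stabilizing controller?*

**Our Result I: Optimal Rates under Drift.** With drift at most $\varepsilon$ per round, a guarded version of the forgetting-factor regulator has long-run excess cost $O(\varepsilon^{2/3})$ (Theorem 2). The least-squares recursion itself is unmodified. With unknown path length $P_T$, an ensemble attains $\widetilde O(1+T^{1/3}P_T^{2/3})$ (Theorem 3). The first rate is optimal up to constants and the second up to logarithms. Jumps are allowed if they are not too clustered, and some such restriction is necessary (Theorem 4).

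**Our Result II: Adversarial Disturbances.** The upper bounds hold for every bounded disturbance sequence, against policies that also predict and cancel the disturbance. For a fixed unknown plant, this gives $O(\log^2T)$ regret against stabilizing linear controllers (Corollary 1). It also covers colored noise without a positive-real condition.

**Techniques.** We assign stability and accuracy to different estimators.

*(i)* A dead-zone estimator supplies a narrow band that contains the output except in a few rounds. The total cost of those rounds is $O(1+P_T)$.

*(ii)* An arbitrary forecaster predicts inside this band. By the intermediate value theorem, some input makes its prediction equal to the reference. Tracking error then *equals* prediction error, so the plant never has to be identified.

*(iii)* For discounted least squares, we refine the discounted-to-dynamic telescoping (Ahn et al., 2024; Jacobsen & Cutkosky, 2024; Xie et al., 2026) by evaluating it at an extrapolated comparator. Drift then enters quadratically, which gives the exponent $2/3$ in place of $1/2$.

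**Organization.** Section 2 gives the reduction. Section 3 derives the upper and lower bounds. Section 4 treats fixed plants, delays and multivariable systems, and Section 5 concludes. Related work and all proofs are in the appendices.

## 2. Control-to-Regression Reduction

This section specifies the model and the benchmark, and then states the reduction. Proofs are in Appendix B. Unless marked otherwise, vector norms are Euclidean.

### 2.1. Setup

We write the plant as

$$
y_t=\theta_t^\top\phi_t+w_t,\qquad \phi_t=(u_t,\psi_t)\in\mathbb R^d,
$$

where $\psi_t$ is a known function of past inputs and outputs, and $b_t$ is the first coordinate of $\theta_t$. In (1), $\psi_t=(u_{t-1},\dots,u_{t-q},y_{t-1},\dots,y_{t-p})$. For $t\le0$, all signals are zero and $\theta_t=\theta_1$.

**Assumption 1.** For all $t$, $|w_t|\le W$, $|r_t|\le R$, $\|\theta_t\|\le B$ and $|b_t|\ge\underline b$. The positive numbers $W,B,\underline b$ are known.

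**Assumption 2 (Minimum Phase).** Let $Y=R+7W$. There are $\kappa\ge0$ and $\rho\in[0,1)$ such that, for every input sequence,

$$
\|\psi_t\|^2\le\kappa X_t,\qquad X_t:=Y^2+(1-\rho)\sum_{s<t}\rho^{t-1-s}(y_s^2+w_s^2).
$$

Assumption 2 says that bounded outputs cannot hide growing inputs. For (1), it follows from exponential stability of the inverse system (Appendix B.1). It allows the open loop to be unstable.

**Benchmark.** Fix a memory $m\ge0$ and let $\xi_t=(w_{t-1},\dots,w_{t-m},r_t,\dots,r_{t-m+1})$. A comparator policy knows the plant, so it can recover past disturbances. Given filters $c_t\in\mathbb R^{2m}$ with $\|c_t\|_1\le H$, it chooses its input so that $\theta_t^\top\phi_t+c_t^\top\xi_t=r_t$. On its own trajectory, its tracking error is $w_t-c_t^\top\xi_t$. The dynamic policy regret is thus

$$
\text{D-Reg}_T(c_{1:T})=\sum_{t=1}^T(y_t-r_t)^2-\sum_{t=1}^T(w_t-c_t^\top\xi_t)^2 .
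$$

The case $m=0$ is the classical regret.

**Drift.** For an interval $I$, let $P_I=\sum_{t,t+1\in I}\|\theta_{t+1}-\theta_t\|$, and write $P_T=P_{[T]}$. Define

$$
K=1+\kappa+\frac{2(1+\kappa B^2)}{\underline b^2},\qquad
\varepsilon_0=\frac{\underline b}{180KB^2},\qquad
D=\max_{I\subseteq[T]}\big[P_I-\varepsilon_0|I|\big]_+ .
$$

The quantity $D$ measures how clustered the drift is. It is zero if each step is at most $\varepsilon_0$. It is at most $2B$ for a piecewise constant plant whose jumps are at least $2B/\varepsilon_0$ rounds apart. We call the drift *slow on average* if $D=O(1)$.

### 2.2. The Guarded Reduction

Let $\Theta^\pm=\{\theta:\|\theta\|\le B,\ \pm\theta^{(1)}\ge\underline b\}$, where $\theta^{(1)}$ is the first coordinate. Both sets are convex. The guard keeps one estimate in each, and $\Pi$ denotes Euclidean projection.

> **Algorithm 1: Guarded regulator**
>
> Initialize any $\vartheta^\pm\in\Theta^\pm$ and set $L^\pm=0$. For $t=1,\dots,T$:
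>
> 1. Choose $\sigma\in\{+,-\}$ with the smaller $L^\sigma$, and set $h_t(u)=\langle\vartheta^\sigma,(u,\psi_t)\rangle$.
> 2. Obtain from the forecaster a continuous function $\hat y_t(\cdot)$ with $|\hat y_t(u)-h_t(u)|\le3W$ for all $u$.
> 3. Apply an input $u_t$ with $\hat y_t(u_t)=r_t$. Observe $y_t$ and set $e_t=y_t-h_t(u_t)$.
> 4. If $|e_t|\le3W$, the round is *calm*, and $\mu_t=0$. Otherwise it is an *alarm*. Set $\mu_t=e_t^2/\|\phi_t\|^2$ and update
> $$\vartheta^\sigma\leftarrow\Pi_{\Theta^\sigma}\big[\vartheta^\sigma+e_t\phi_t/\|\phi_t\|^2\big],\qquad L^\sigma\leftarrow L^\sigma+\mu_t .$$

Step 3 is always feasible. The affine function $h_t$ has nonzero slope, so $\hat y_t$ is continuous and unbounded in both directions. In Step 4, an alarm implies $\phi_t\ne0$, since otherwise $e_t=w_t$.

The forecaster works with the features

$$
z_t=(\phi_t,\phi_{t-1},\dots,\phi_{t-m},\,y_{t-1},\dots,y_{t-m},\,r_t,\dots,r_{t-m+1})\in\mathbb R^n,
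$$

where $n=d+m(d+2)$. We write $z_t(u)$ for this vector with $u_t$ replaced by $u$. The forecaster's regression regret is

$$
\mathcal R_T(v_{1:T})=\sum_{t\text{ calm}}\big(y_t-\hat y_t(u_t)\big)^2-\sum_{t=1}^T(y_t-v_t^\top z_t)^2 .
$$

**Theorem 1 (Control-to-Regression Reduction).** *Under Assumptions 1–2, define*

$$
\Gamma=\exp\!\big(90KB^2(1+D/\underline b)\big),\qquad N_T=405KB^2\,\Gamma\,(1+P_T/\underline b),
$$

$$
V=(1+B)(1+H),\qquad Z^2=6(m+1)KY^2,\qquad S_T=Z^2(T+N_T).
$$

*With any forecaster, Algorithm 1 has the following properties.*

*(a) Stability: $\|\phi_t\|^2\le9K\Gamma Y^2$ for all $t$, and $\sum_{t=1}^T\|z_t\|^2\le S_T$.*

*(b) Regret: for any filters $c_{1:T}$, the vectors $v_t=(\theta_t,-c_{t,1}\theta_{t-1},\dots,-c_{t,m}\theta_{t-m},c_t)$ satisfy $\|v_t\|\le V$ and*

$$
\text{D-Reg}_T(c_{1:T})\le\mathcal R_T(v_{1:T})+4Y^2N_T .
$$

*(c) Comparator drift: with $\delta_t=\|\theta_{t+1}-\theta_t\|$,*

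$$
\|v_{t+1}-v_t\|\le\delta_t+\sum_{i=1}^m|c_{t,i}|\,\delta_{t-i}+(1+B)\|c_{t+1}-c_t\|_1 .
$$

The exponential factor $\Gamma$ multiplies $1+P_T/\underline b$ and not $T$. It also does not depend on $m$, because the guard sees only $\phi_t$. We can therefore take $m$ of order $\log T$ at no cost in stability.

## 3. Dynamic Regret under Parameter Drift

We now instantiate the forecaster. Let $\operatorname{Clip}_{t,u}$ be the projection onto $[h_t(u)-3W,\,h_t(u)+3W]$, and set

$$
\Lambda_T=V^2+36n\ln(1+S_T/W^2).
$$

Proofs are in Appendix C.

### 3.1. Least Squares with a Forgetting Factor

For $\beta\in(0,1]$, define

$$
F_0(v)=W^2\|v\|^2,\qquad F_t(v)=\beta F_{t-1}(v)+(y_t-v^\top z_t)^2 .
$$

The quadratic part of $F_t$ is $\|v\|_{A_t}^2=v^\top A_tv$, where $A_0=W^2I_n$ and $A_t=\beta A_{t-1}+z_tz_t^\top$. The forecaster is

$$
\hat v_t=\arg\min_vF_{t-1}(v),\qquad \hat y_t(u)=\operatorname{Clip}_{t,u}\big[\hat v_t^\top z_t(u)\big]. \tag{2}
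$$

The estimate $\hat v_t$ is ordinary recursive least squares with forgetting, and costs $O(n^2)$ operations per round. When its input gain has the same sign as the guard's, Step 3 computes the usual certainty-equivalent input and saturates it to the interval $\{u:|h_t(u)-r_t|\le3W\}$.

**Lemma 1.** *Suppose $\sum_t\|z_t\|^2\le S$. For $\beta\in(0,1)$ and any $v_{1:T}$, the forecaster (2) satisfies*

$$
\mathcal R_T(v_{1:T})\le W^2\|v_1\|^2+36nW^2\Big(T\ln\frac1\beta+\ln\Big(1+\frac S{W^2}\Big)\Big)+\frac\beta{1-\beta}\sum_{t<T}\|v_{t+1}-v_t\|_{A_t}^2 .
$$

*For $\beta=1$ and a constant comparator, the bound holds without the last term.*

The lemma needs no lower bound on $A_t$, which is why no excitation is required.

**Theorem 2.** *Under Assumptions 1–2, run Algorithm 1 with the forecaster (2).*

*(a) Suppose $\|\theta_{t+1}-\theta_t\|\le\varepsilon\le\varepsilon_0$ and $\|c_{t+1}-c_t\|_1\le\varepsilon$ for all $t$. For $\beta\in[1/2,1)$ and every $T$,*

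$$
\text{D-Reg}_T\le72nW^2(1-\beta)T+\frac{8V^2\varepsilon^2S_T}{(1-\beta)^2}+W^2\Lambda_T+4Y^2N_T .
$$

*In particular, if $1-\beta=\big(VZ\varepsilon/(W\sqrt n)\big)^{2/3}\in(0,1/2]$, then*

$$
\limsup_{T\to\infty}\frac{\text{D-Reg}_T}{T}\le80\,(nW^2VZ\varepsilon)^{2/3}+O(\varepsilon).
$$

*(b) If the plant and the filter are constant and $\beta=1$, then $\text{D-Reg}_T\le W^2\Lambda_T+4Y^2N_T$. This is $O(nW^2\log T)$ plus a term independent of $T$.*

The choice $1-\beta=\varepsilon^{2/3}$ gives the same order in $\varepsilon$ without knowledge of $V$ or $Z$.

### 3.2. Unknown Path Length

When the drift is unknown or uneven, we combine learners with different window lengths. Let $T\ge2$ and $J=\lceil\log_2T\rceil+1$. For $j=0,\dots,J-1$, learner $j$ runs (2) with $\beta=1$ and is restarted every $2^j$ rounds. Call its clipped forecast $\hat y_{t,j}(\cdot)$. The ensemble predicts

$$
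\hat y_t(u)=\sum_j\omega_{t,j}\,\hat y_{t,j}(u). \tag{3}
$$

The weights start uniform and follow the fixed-share rule of Herbster & Warmuth (1998):

$$
\omega'_{t,j}=\frac{\omega_{t,j}\exp(-\eta g_{t,j})}{\sum_i\omega_{t,i}\exp(-\eta g_{t,i})},\qquad
\omega_{t+1,j}=\Big(1-\frac1T\Big)\omega'_{t,j}+\frac1{JT}.
$$

Here $\eta=1/(72W^2)$ and $g_{t,j}=\mathbf 1\{t\text{ calm}\}\,(y_t-\hat y_{t,j}(u_t))^2$.

The function (3) is piecewise linear with at most $2J$ breakpoints. Step 3 can therefore be solved exactly, and a round takes $O(n^2J+J\log J)$ operations.

**Lemma 2.** *Let $G=2JW^2\big(4\Lambda_T+72(1+\ln(JT))\big)$. Consider any sequence of at most $T$ rounds with $\sum_t\|z_t\|^2\le S_T$. If $\|v_t\|\le V$ and $\sum_t\|v_{t+1}-v_t\|\le Q$, the regression regret of (3) is at most*

$$
G(1+Q/V)+6(GQ)^{2/3}S_T^{1/3}.
$$

**Theorem 3.** *Under Assumptions 1–2, run Algorithm 1 with the forecaster (3). Simultaneously for all filters, with $\bar P=P_T+\sum_{t<T}\|c_{t+1}-c_t\|_1$,*

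$$
\text{D-Reg}_T\le6\big((m+1)VZG\bar P\big)^{2/3}(T+N_T)^{1/3}+G\big(1+(m+1)\bar P\big)+4Y^2N_T .
$$

*If the problem constants are fixed and $D=O(1)$, this is $\widetilde O(1+T^{1/3}\bar P^{2/3})$.*

The controller does not know $P_T,D,R,H,\kappa$ or $\rho$. The coefficient of $T^{1/3}\bar P^{2/3}$ is polynomial in the problem constants and $\log T$, because $\Gamma$ enters $G$ only through a logarithm.

Table 1 compares our results with earlier guarantees. Its third and fourth rows allow an input penalty and non-minimum-phase plants, so they concern a different problem. In particular, $\Omega(\sqrt T)$ regret is unavoidable for LQR even without drift (Simchowitz & Foster, 2020).

*Table 1. Regret for the control of unknown linear systems.*

| Work | Cost | Plant | Noise | Needs probing | Needs stability or a stabilizer | Regret |
|---|---|---|---|---|---|---|
| Guo (1995) | tracking | fixed | stochastic | no | no | $O(\log T)$, asymptotic |
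| Singh et al. (2024) | tracking | fixed | stochastic | yes | yes | $O(\log T)$ |
| Simchowitz (2020) | strongly convex | fixed | adversarial | yes | yes | $\widetilde O(\sqrt T)$ |
| Luo et al. (2022) | LQR | drifting | stochastic | yes | yes | $\widetilde O(T^{3/5}P_T^{2/5})$ |
| Theorem 3, fixed filter | tracking | drifting | adversarial | no | no | $\widetilde O(1+T^{1/3}P_T^{2/3})$ |

### 3.3. Lower Bounds

**Theorem 4.** *The following hold for every randomized controller, with $m=0$.*

*(a) Let $R\ge W$, $\bar\varepsilon=\varepsilon R/W\in(0,1/8]$ and $T\ge\bar\varepsilon^{-2/3}$. There is a plant $y_t=b_tu_t+w_t$ with $b_t\in[1/2,3/2]$, $|b_{t+1}-b_t|\le\varepsilon$, reference $r_t=R$, and i.i.d. noise in $[-W,W]$, for which*

$$
\mathbb E[\text{D-Reg}_T]\ge\frac{(W^2R\varepsilon)^{2/3}\,T}{6000}.
$$

*(b) For each integer $1\le k<T$, there is an instance of $y_t=u_t+a_ty_{t-1}+w_t$ with $|a_t|=2$, $|w_t|\le1$, $r_t=0$ and $D\le P_T\le4k$, for which $\mathbb E[\text{D-Reg}_T]\ge4^k$.*

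Part (a) matches Theorem 2 in $\varepsilon$, $W$ and $R$. Taking $\varepsilon=P/T$ gives $\Omega(T^{1/3}P^{2/3})$ for a path-length budget $P$, and this instance has $D=0$ when $P\le\varepsilon_0T$. Part (b) shows that exponential dependence on $D$ cannot be removed.

## 4. More Implications

Proofs for this section are in Appendix D.

### 4.1. Fixed Plants with Adversarial Disturbances

Call a policy $(C_0,\gamma)$-*stable*, for $\gamma\in(0,1)$, if its tracking error has the form

$$
w_t-\sum_{i\ge1}(\alpha_iw_{t-i}+\alpha_i'r_{t+1-i}),\qquad|\alpha_i|+|\alpha_i'|\le C_0\gamma^i .
$$

For a fixed plant (1), every stabilizing finite-order linear time-invariant controller has this form for some $(C_0,\gamma)$.

**Corollary 1.** *For a fixed plant under Assumptions 1–2, run Algorithm 1 with (2), $\beta=1$ and $m=\lceil\ln T/(1-\gamma)\rceil$. For every disturbance and reference sequence, the regret against the best $(C_0,\gamma)$-stable policy is $O(\log^2T)$.*

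For example, suppose $w_t$ is a monic moving average of innovations $\nu_t$ with an exponentially stable inverse. Then some stable policy has tracking error $\nu_t$, so our cost is at most $\sum_t\nu_t^2+O(\log^2T)$. The positive-real condition used to analyze extended least squares (Guo & Chen, 1991) is not needed.

### 4.2. Delays and Multivariable Plants

A plant with input delay $\tau$ is usually written in predictor form. In our notation, $y_t$ is then revealed at the end of round $t+\tau-1$, and $\psi_t$ uses only revealed outputs. The disturbance lags in $\xi_t$ become $\tau,\dots,\tau+m-1$.

**Corollary 2.** *If the predictor form satisfies Assumptions 1–2, then $\tau$ interlaced copies of the controller of Theorem 3 have at most $\tau$ times its regret bound, with $KB^2$ replaced by $\tau KB^2$ in $\varepsilon_0$, $\Gamma$ and $N_T$.*

Next let $u_t,y_t\in\mathbb R^k$ and $\theta_t\in\mathbb R^{d\times k}$, with cost $\|y_t-r_t\|^2$. Filter coefficients are now $k\times k$ matrices. Use Frobenius norms, and let $\|c_t\|_1$ be the sum of the norms of the coefficients.

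**Corollary 3.** *Replace the conditions on $\theta_t$ in Assumption 1 by the following: all $\theta_t$ lie in a known closed convex set whose members have norm at most $B$ and input-gain blocks with least singular value at least $\underline b$. Then Theorems 1–3 hold with a single guard estimate and $n=d+m(d+2k)$.*

In Corollary 3 the input exists by a fixed-point argument. We claim computational efficiency only for $k=1$.

## 5. Conclusion

We reduced the self-tuning regulation of drifting minimum-phase plants to online regression. The optimal excess cost is of order $\varepsilon^{2/3}$ per round, and the optimal dynamic regret is of order $1+T^{1/3}P_T^{2/3}$ up to logarithms. Neither excitation nor a stabilizing controller is needed.

Our guarantees concern the guarded regulator, and the guard needs a known disturbance bound. Removing that requirement and finding the optimal dependence on the dimension remain open.

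## A. Related Work

**Self-Tuning Regulators.** Beyond the work cited in Section 1, Guo (1990) and Meyn & Brown (1993) analyze stability and performance for time-varying stochastic plants. We know of no minimax rate in that literature for arbitrary drift. Karapetyan et al. (2024) bound the regret of forgetting-factor control under persistent excitation. Li (2026) treats nonlinear plants with fixed parameters and lists time variation as a direction for further work.

**Robust Adaptive Control.** The components of the guard are classical:

- The normalized update and interlacing appear in Goodwin et al. (1980), and dead zones in Egardt (1979).
- Product estimates for drift that is slow on average appear in Kreisselmeier (1986) and Middleton & Goodwin (1988).
- Switching among estimators on convex pieces appears in Middleton et al. (1988).

Lai & Ying (1991) and Chen & Narendra (2001) pair a safe estimator with a more accurate one, and Singh et al. (2024) clip inputs. What we add is a coupling that transfers the regret of an arbitrary forecaster to the closed loop, on every sequence, at additive cost $O(1+P_T)$. Its use of the intermediate value theorem resembles defensive forecasting (Vovk et al., 2005).

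**Online Control.** Chen & Hazan (2021) obtain $\widetilde O(T^{2/3})$ regret for a fixed system without a stabilizing controller, and show that an exponential start-up cost is necessary in their model. Minasyan et al. (2021) study unknown time-varying systems that are stable. Yu et al. (2023) stabilize unknown time-varying systems under adversarial disturbances.

**Dynamic Regret and Discounting.** Yuan & Lamperski (2020), Jacobsen & Cutkosky (2024) and Xie et al. (2026) bound the dynamic regret of discounted least-squares methods with drift terms of first order. Jacobsen & Cutkosky also clip forecasts before aggregating them. Moroshko & Crammer (2013) obtain a squared-drift bound for a Kalman-type forecaster.

The rate $T^{1/3}P_T^{2/3}$ for exp-concave online learning is due to Baby & Wang (2021), with simpler reductions by Wang et al. (2026a;b). Lemma 2 adapts known tools: dyadic restarts (Hazan & Seshadhri, 2009; Daniely et al., 2015) and the unbiased random comparator of Wang et al. (2026a).

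## B. Omitted Details for Section 2

### B.1. The Minimum-Phase Condition

Consider (1), so that $d=p+q+1$. Suppose the solution of $b_tu_t+\sum_jb_{t,j}u_{t-j}=x_t$ always satisfies

$$
|u_t|\le\kappa_0\sum_{s\le t}\rho^{t-s}|x_s| .
$$

For a fixed plant, this holds when all roots of $b\lambda^q+b_1\lambda^{q-1}+\dots+b_q$ lie in the open unit disk. For sufficiently slow drift, it holds when the roots stay in a fixed smaller disk (Desoer, 1970).

Enlarge $\rho$ if necessary so that $\rho\ge1-1/d$. Put $U_t=\sum_{s\le t}\rho^{t-s}(y_s^2+w_s^2)$. Then $U_{t-i}\le3U_t$ for $0\le i<d$.

The plant equation gives $x_s=y_s-w_s-\sum_ia_{s,i}y_{s-i}$. Two applications of Cauchy–Schwarz yield

$$
u_t^2\le\frac{\kappa_0^2}{1-\rho}\sum_{s\le t}\rho^{t-s}x_s^2\le\frac{\kappa_0^2(2+B^2)}{1-\rho}\sum_{i=0}^pU_{t-i}.
$$

Now sum over the coordinates of $\psi_t$, using $y_s^2\le U_s$ and $(1-\rho)U_{t-1}\le X_t$. Assumption 2 follows with $\kappa=3d^2\big(1+\kappa_0^2(2+B^2)\big)/(1-\rho)^2$.

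### B.2. Key Lemma

**Lemma 3.** *For every interval $I$, Algorithm 1 satisfies $\sum_{t\in I}\mu_t\le45B^2(1+P_I/\underline b)$.*

*Proof.* At an alarm, $|w_t|\le|e_t|/3$ and $|e_t|\le2B\|\phi_t\|+|w_t|$. Hence $\mu_t\le9B^2$. Only the smaller counter is ever increased, so $|L^+-L^-|\le9B^2$ at all times.

First suppose $\theta_t\in\Theta^\sigma$ throughout $I$, for one sign $\sigma$. Let $\vartheta_t$ be the value of $\vartheta^\sigma$ at the start of round $t$. If round $t$ is an alarm that uses $\sigma$, then $(\vartheta_t-\theta_t)^\top\phi_t=w_t-e_t$. Since projection is nonexpansive,

$$
\|\vartheta_{t+1}-\theta_t\|^2\le\|\vartheta_t-\theta_t\|^2+\frac{2e_tw_t-e_t^2}{\|\phi_t\|^2}\le\|\vartheta_t-\theta_t\|^2-\frac{\mu_t}3 .
$$

In every other round, $\vartheta_{t+1}=\vartheta_t$. Replacing $\theta_t$ by $\theta_{t+1}$ increases the squared distance by at most $4B\delta_t$. The squared distance starts at no more than $4B^2$.

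It follows that $L^\sigma$ increases over $I$ by at most $12B^2+12BP_I$. The other counter increases by at most $18B^2$ more than this. Thus

$$
\sum_{t\in I}\mu_t\le42B^2+24BP_I .
$$

In general, each sign change of $b_t$ contributes at least $2\underline b$ to $P_I$. So $I$ splits into at most $1+P_I/(2\underline b)$ intervals of constant sign. Add their bounds and use $B\ge\underline b$. ∎

### B.3. Proof of Theorem 1

**Peak Bound.** Steps 2 and 3 give $|h_t(u_t)-r_t|\le3W$. Hence $|u_t|\le(Y+B\|\psi_t\|)/\underline b$. By Assumption 2 and $X_t\ge Y^2$,

$$
\|\phi_t\|^2\le KX_t. \tag{4}
$$

Also $|y_t|\le R+6W+|e_t|\mathbf 1\{t\text{ alarm}\}$, so

$$
y_t^2+w_t^2\le2Y^2+2\mu_t\|\phi_t\|^2. \tag{5}
$$

By definition, $X_1=Y^2$ and $X_{t+1}=\rho X_t+(1-\rho)(Y^2+y_t^2+w_t^2)$. Therefore

$$
X_{t+1}\le\rho X_t+(1-\rho)\big(3Y^2+2\mu_t\|\phi_t\|^2\big). \tag{6}
$$

Using (4) and $1-x\le\exp(-x)$, we obtain

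$$
X_{t+1}\le\exp\!\big(-(1-\rho)(1-2K\mu_t)\big)X_t+3(1-\rho)Y^2 .
$$

Lemma 3 and $P_I\le D+\varepsilon_0|I|$ give $2K\sum_{t\in I}\mu_t\le\ln\Gamma+|I|/2$. So the product of the exponential factors over any interval $I$ is at most $\Gamma\exp(-(1-\rho)|I|/2)$. Unrolling the recursion,

$$
X_t\le\Gamma Y^2\Big(1+\frac{3(1-\rho)}{1-\exp(-(1-\rho)/2)}\Big)\le9\Gamma Y^2,
$$

because $x/(1-\exp(-x/2))\le2.6$ on $(0,1]$. With (4), this proves the peak bound.

**Alarm Cost.** The peak bound and Lemma 3 give

$$
\sum_{t\text{ alarm}}e_t^2=\sum_{t=1}^T\mu_t\|\phi_t\|^2\le Y^2N_T. \tag{7}
$$

**Feature Energy.** Sum (6) over $t$, and use $X_{T+1}\ge X_1$ and (7). This yields $\sum_tX_t\le Y^2(3T+2N_T)$. By (4) and (5),

$$
\sum_t\|\phi_t\|^2\le3KY^2(T+N_T),\qquad\sum_t(y_t^2+r_t^2)\le3Y^2(T+N_T).
$$

Each $\phi_t$ appears in at most $m+1$ feature vectors, and each $y_t$ or $r_t$ in at most $m$. Since $K\ge1$, we get $\sum_t\|z_t\|^2\le S_T$. This proves (a).

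**Regret.** Substituting $w_s=y_s-\theta_s^\top\phi_s$ shows that $v_t^\top z_t=\theta_t^\top\phi_t+c_t^\top\xi_t$. Hence

$$
y_t-v_t^\top z_t=w_t-c_t^\top\xi_t .
$$

In every round, $y_t-r_t=y_t-\hat y_t(u_t)$. At an alarm, $|y_t-r_t|\le|e_t|+3W\le2|e_t|$. Together with (7), these facts prove the regret inequality. Also $\|v_t\|\le B+HB+H\le V$, which completes (b).

Part (c) follows from the triangle inequality and

$$
c_{t+1,i}\theta_{t+1-i}-c_{t,i}\theta_{t-i}=(c_{t+1,i}-c_{t,i})\theta_{t+1-i}+c_{t,i}(\theta_{t+1-i}-\theta_{t-i}).\qquad∎
$$

## C. Omitted Details for Section 3

Throughout this appendix, $f_t(v)=(y_t-v^\top z_t)^2$.

### C.1. Proof of Lemma 1

**One-Step Bound.** Let $F_t^*=\min_vF_t(v)$ and $\ell_t=z_t^\top A_t^{-1}z_t$. The rank-one update formulas give

$$
1-\ell_t=\frac1{1+z_t^\top(\beta A_{t-1})^{-1}z_t}=\frac{\det(\beta A_{t-1})}{\det A_t}\in(0,1].
$$

Since $F_{t-1}(v)=F_{t-1}^*+\|v-\hat v_t\|_{A_{t-1}}^2$, minimizing $\beta F_{t-1}+f_t$ gives

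$$
F_t^*-\beta F_{t-1}^*=(1-\ell_t)f_t(\hat v_t)\ge0 .
$$

In a calm round, $y_t$ lies in the clipping interval. The squared error of the clipped forecast is then at most both $f_t(\hat v_t)$ and $36W^2$. Averaging these two bounds with weights $1-\ell_t$ and $\ell_t$,

$$
\big(y_t-\hat y_t(u_t)\big)^2\le F_t^*-\beta F_{t-1}^*+36W^2\ell_t .
$$

The right side is nonnegative in every round, and $F_0^*=0$. Hence

$$
\sum_{t\text{ calm}}\big(y_t-\hat y_t(u_t)\big)^2\le F_T^*+(1-\beta)\sum_{t=1}^{T-1}F_t^*+36W^2\sum_{t=1}^T\ell_t. \tag{8}
$$

From $\ell_t\le-\ln(1-\ell_t)$ and $\|A_T\|_{\rm op}\le W^2+S$,

$$
\sum_{t=1}^T\ell_t\le nT\ln(1/\beta)+n\ln(1+S/W^2). \tag{9}
$$

For $\beta=1$, the claim now follows from $F_T^*\le W^2\|v\|^2+\sum_tf_t(v)$.

**Discounted-to-Dynamic Step.** Let $\beta<1$. Since $f_t=F_t-\beta F_{t-1}$,

$$
\sum_{t=1}^Tf_t(v_t)=F_T(v_T)+\sum_{t=1}^{T-1}\big[F_t(v_t)-\beta F_t(v_{t+1})\big]-\beta W^2\|v_1\|^2. \tag{10}
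$$

Define the extrapolated point $\tilde v_t=(v_t-\beta v_{t+1})/(1-\beta)$, so that $v_t=(1-\beta)\tilde v_t+\beta v_{t+1}$. Because $F_t$ is quadratic,

$$
(1-\beta)F_t(\tilde v_t)+\beta F_t(v_{t+1})=F_t(v_t)+\beta(1-\beta)\|\tilde v_t-v_{t+1}\|_{A_t}^2 .
$$

Now $F_t^*\le F_t(\tilde v_t)$ and $\tilde v_t-v_{t+1}=(v_t-v_{t+1})/(1-\beta)$. Therefore

$$
(1-\beta)F_t^*\le F_t(v_t)-\beta F_t(v_{t+1})+\frac\beta{1-\beta}\|v_{t+1}-v_t\|_{A_t}^2 .
$$

Insert this inequality, $F_T^*\le F_T(v_T)$ and (9) into (8), and subtract (10). ∎

### C.2. Proof of Theorem 2

For (a), Theorem 1(c) gives $\|v_{t+1}-v_t\|\le(2+H+B)\varepsilon\le2V\varepsilon$. By Theorem 1(a) and $W^2\le S_T$,

$$
\sum_{t=1}^T\|A_t\|_{\rm op}\le\frac{W^2+S_T}{1-\beta}\le\frac{2S_T}{1-\beta}.
$$

So the last term in Lemma 1 is at most $8V^2\varepsilon^2S_T/(1-\beta)^2$. Since $\ln(1/\beta)\le2(1-\beta)$, Theorem 1(b) gives the finite-time bound.

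As $\varepsilon\le\varepsilon_0$, we have $D=0$. Hence $\Gamma$ is independent of $T$, $\limsup N_T/T=O(\varepsilon)$, and $\Lambda_T=O(\log T)$. For the stated $\beta$,

$$
nW^2(1-\beta)=\frac{V^2Z^2\varepsilon^2}{(1-\beta)^2}=(nW^2VZ\varepsilon)^{2/3},
$$

which gives the long-run bound.

For (b), the comparator $v_t$ is constant. Apply Lemma 1 with $\beta=1$, and then Theorem 1(b). ∎

### C.3. Proofs of Lemma 2 and Theorem 3

**Meta Regret.** Let $g_t=\mathbf 1\{t\text{ calm}\}(y_t-\hat y_t(u_t))^2$. The function $\exp(-\eta x^2)$ is concave on $[-6W,6W]$, and in a calm round every learner's error lies in this interval. Jensen's inequality gives

$$
\eta(g_t-g_{t,j})\le\ln(\omega'_{t,j}/\omega_{t,j}).
$$

At an alarm, both sides are zero.

Sum over an interval $I$. Use $\omega_{t,j}\ge1/(JT)$ in its first round and $\omega'_{t,j}\le1$ in its last. Between consecutive rounds, use $\omega'_{t,j}\le\omega_{t+1,j}/(1-1/T)$. This yields

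$$
\sum_{t\in I}(g_t-g_{t,j})\le72W^2\big(1+\ln(JT)\big).
$$

**Base Regret.** Let $\|v\|\le2V$, and let $I=\{i2^j+1,\dots,(i+1)2^j\}$ be a dyadic interval. Learner $j$ restarts at the beginning of $I$. Lemma 1 with $\beta=1$ therefore gives $\sum_{t\in I}(g_{t,j}-f_t(v))\le4W^2\Lambda_T$.

Every interval is a disjoint union of at most $2J$ dyadic intervals. Hence

$$
\sum_{t\in I}\big(g_t-f_t(v)\big)\le G\qquad\text{for all intervals }I\text{ and all }\|v\|\le2V. \tag{11}
$$

**Random Comparator.** We use a continuous version of the construction of Wang et al. (2026a). The realized trajectory is fixed here, and the randomness is only for the analysis.

If $v_t$ is constant, (11) already proves the lemma. Otherwise, let $\chi$ be the polygonal path through $v_1,v_2,\dots$, parametrized by arc length, with $\chi(s_t)=v_t$. Fix $\zeta\in(0,V]$ and draw a Poisson process of rate $1/\zeta$ along the path. If $s$ is its last point in $[0,s_t]$, set

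$$
\mathbf v_t=\chi(s)+\zeta\chi'(s).
$$

If there is no such point, set $\mathbf v_t=\chi(0)$. The derivative exists at every Poisson point almost surely.

Then $\|\mathbf v_t\|\le2V$, and the expected number of switches is at most $Q/\zeta$. Moreover,

$$
\mathbb E\,\mathbf v_t=\exp(-s_t/\zeta)\chi(0)+\int_0^{s_t}\frac{d}{ds}\Big[\exp\!\big(-(s_t-s)/\zeta\big)\chi(s)\Big]ds=v_t .
$$

The distance from $s_t$ back to the last point, or to $0$ if there is none, is stochastically dominated by $\zeta E$, where $E$ is a unit exponential variable. Thus

$$
\mathbb E\|\mathbf v_t-v_t\|^2\le\zeta^2\,\mathbb E(1+E)^2=5\zeta^2 .
$$

By unbiasedness, $\mathbb Ef_t(\mathbf v_t)\le f_t(v_t)+5\zeta^2\|z_t\|^2$.

**Combine and Tune.** Apply (11) on each constant piece of $\mathbf v$ and take expectations:

$$
\sum_t\big(g_t-f_t(v_t)\big)\le G(1+Q/\zeta)+5\zeta^2S_T .
$$

Choosing $\zeta=\min\{V,(GQ/S_T)^{1/3}\}$ proves Lemma 2.

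For Theorem 3, summing Theorem 1(c) shows that we may take $Q=(m+1)V\bar P$. Lemma 2 and Theorem 1(b) then give the explicit bound. When the problem constants are fixed and $D=O(1)$, we have $N_T=O(1+P_T)$, $G=O(\log^2T)$ and $\bar P=O(T)$. The last fact implies $\bar P=O(T^{1/3}\bar P^{2/3})$, which gives the stated order. ∎

### C.4. Proof of Theorem 4

**Construction for (a).** We use a two-point argument on each of many blocks. Let $w_t/W$ be i.i.d. with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt\varphi)')^2=\pi^2/4$. So for every shift $s$,

$$
\int\sqrt{\varphi(x)\varphi(x-s)}\,dx=1-\frac12\int\Big(\sqrt{\varphi(x)}-\sqrt{\varphi(x-s)}\Big)^2dx\ge1-\frac{\pi^2s^2}8. \tag{12}
$$

Set $k=\lfloor(60\bar\varepsilon^2)^{-1/3}\rfloor\ge1$ and divide time into blocks of length $2k$. Since $T\ge2k$, there are at least $T/(4k)$ complete blocks.

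In the $i$-th round of a block, let $\Delta_t=\varepsilon\min\{i,2k-i\}$ and $b_t=1\pm\Delta_t$. Each block has its own independent uniform sign. After the last complete block, let $b_t=1$. Then $|b_{t+1}-b_t|\le\varepsilon$ and $\Delta_t\le\bar\varepsilon k\le1/2$. Within a block, $\sum_t\Delta_t^2\ge\frac23\varepsilon^2k^3$.

Write $x_t=u_t/R$. The noise is centered and independent of $(b_t,u_t)$, so the expected regret of round $t$ is $R^2\,\mathbb E(b_tx_t-1)^2\ge0$.

**Separation of the Two Signs.** Fix a block. Condition on everything before it and on the controller's random seed. Stop the block when the running sum of $x_t^2$ first exceeds $6k$, after that input is chosen but before its output is seen.

Let $\mathbb P_\pm$ be the laws of the observed outputs under the two signs. Let $\mathcal L_\pm=\sum_t((1\pm\Delta_t)x_t-1)^2$, summed over the inputs chosen. Both $\mathcal L_+$ and $\mathcal L_-$ are functions of the observed outputs, and

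$$
\mathcal L_++\mathcal L_-=2\sum_t\big((x_t-1)^2+\Delta_t^2x_t^2\big).
$$

If the block is not stopped, round $t$ contributes at least $2\Delta_t^2/(1+\Delta_t^2)\ge\Delta_t^2$. If it is stopped, the inequality $2(x-1)^2\ge x^2-2$ shows that the total exceeds $2k$. In both cases,

$$
\mathcal L_++\mathcal L_-\ge\tfrac23\varepsilon^2k^3. \tag{13}
$$

**Overlap of the Two Laws.** By (12), the two conditional densities of $y_t$ have Hellinger affinity at least $1-5\bar\varepsilon^2k^2x_t^2$. Over the observed rounds, $\sum_tx_t^2\le6k$. So on every path, the product of these affinities is at least $1-30\bar\varepsilon^2k^3\ge1/2$.

The geometric mean of two densities equals their affinity times a probability density. Applying this round by round shows that the affinity of $\mathbb P_+$ and $\mathbb P_-$ is an average of the products above. It is therefore at least $1/2$. By Cauchy–Schwarz,

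$$
\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\frac12\Big(\int\sqrt{d\mathbb P_+\,d\mathbb P_-}\Big)^2\ge\frac18 .
$$

With (13), the expected regret of the block is at least

$$
\frac{R^2}2\big(\mathbb E_+\mathcal L_++\mathbb E_-\mathcal L_-\big)\ge\frac{W^2\bar\varepsilon^2k^3}{24}.
$$

Sum over the blocks and use $k\ge\frac12(60\bar\varepsilon^2)^{-1/3}$. The expected regret is at least

$$
\frac{W^2\bar\varepsilon^2k^2T}{96}\ge\frac{W^2\bar\varepsilon^{2/3}T}{6000}=\frac{(W^2R\varepsilon)^{2/3}T}{6000}.
$$

Some fixed choice of signs attains at least this average.

**Proof of (b).** Let $w_1$ be a uniform sign, and let $w_t=0$ for $t>1$. Draw $a_2,\dots,a_{k+1}$ independently and uniformly from $\{\pm2\}$. Set $a_1=a_2$, and keep $a_t$ constant after round $k+1$. Then $P_T\le4k$, and Assumption 2 holds with $\kappa=1$ and $\rho=0$.

We have $\mathbb Ey_1^2\ge1$. For $2\le t\le k+1$, the coefficient $a_t$ is independent of $(u_t,y_{t-1})$. This includes $t=2$, because $y_0=0$. Hence $\mathbb Ey_t^2\ge4\,\mathbb Ey_{t-1}^2$.

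Since $\sum_tw_t^2=1$, the expected regret is at least $4^k$. Again, some fixed instance attains at least the average. ∎

## D. Omitted Details for Section 4

### D.1. Proof of Corollary 1

Set $H=C_0/(1-\gamma)$. Truncate a $(C_0,\gamma)$-stable policy to the constant filter $c=(\alpha_1,\dots,\alpha_m,\alpha_1',\dots,\alpha_m')$, which has $\|c\|_1\le H$.

The original and truncated tracking errors are each at most $(1+H)Y$ in absolute value. They differ by at most $HY\gamma^m\le HY/T$. Their total costs therefore differ by at most $2H(1+H)Y^2$.

Now apply Theorem 2(b). Here $N_T$ is constant and $n=O(d\log T)$, so $\Lambda_T=O(d\log^2T)$. ∎

### D.2. Proof of Corollary 2

Copy $i$ acts in the rounds $t\equiv i\pmod\tau$. It has its own guard and its own forecaster, with horizon parameter $T$. Each copy sees the result of its previous input before it acts again. In $z_t$ and $v_t$, replace the lags $1,\dots,m$ of $\phi$, $y$ and $\theta$ by $\tau,\dots,\tau+m-1$.

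Passing to a subsequence cannot increase path length. Applying Lemma 3 to each copy therefore gives

$$
\sum_{t\in I}\mu_t\le45\tau B^2(1+P_I/\underline b).
$$

The proof of Theorem 1 uses the guard's updates only through this inequality, so it holds with the stated constants. Finally, apply Lemma 2 to each copy with $Q=(m+1)V\bar P$, and add the $\tau$ bounds. ∎

### D.3. Proof of Corollary 3

Use one guard estimate, with the update $\vartheta\leftarrow\Pi[\vartheta+\phi_te_t^\top/\|\phi_t\|^2]$, where $\Pi$ projects onto the known set. Clip forecasts to the Euclidean ball of radius $3W$ around $h_t(u)$.

The map $h_t$ is an affine bijection of $\mathbb R^k$. Consider the continuous map

$$
u\mapsto h_t^{-1}\big(r_t+h_t(u)-\hat y_t(u)\big).
$$

It sends the ellipsoid $\{u:\|h_t(u)-r_t\|\le3W\}$ into itself. By Brouwer's theorem it has a fixed point, and this point solves $\hat y_t(u)=r_t$. So Step 3 is feasible.

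The distance calculation in Lemma 3 now gives $\sum_{t\in I}\mu_t\le12B^2+12BP_I$, which implies the bound stated there. Appendix B.3 then applies with absolute values replaced by norms, and with each filter coefficient acting on $y_{t-i}-\theta_{t-i}^\top\phi_{t-i}$ or $r_{t+1-i}$.

In Appendix C.1, all output coordinates share the matrix $A_t$. The least-squares identities therefore add over coordinates, with $\|v\|_{A_t}^2=\operatorname{tr}(v^\top A_tv)$. In a calm round, projection onto the ball does not increase the error and leaves it at most $6W$. Finally, $\exp(-\eta\|x\|^2)$ is concave on the ball $\|x\|\le6W$.

These are the only properties of the output space used in Appendices C.1–C.3, so Theorems 2 and 3 follow. ∎
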